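\documentclass[11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\tilde n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\gw}{width}
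\DeclareMathOperator{\ISRO}{ISRO}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Large\bfseries Sketching below the Gaussian Width: Sharp Guarantees for
Least Squares with Arbitrary Convex and Nonconvex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative sketching solves a regularized least squares problem from a small sketch of the data
matrix and a few exact matrix-vector products, which we call passes. For a general convex
regularizer, existing guarantees require a sketch as large as the rank of the matrix or a squared
Gaussian width. We show that much smaller sketches suffice, and we determine their cost in passes.
Let $w$ be the Gaussian width of the set of feasible predictions and let $r$ be the rank. For every
convex regularizer, one data-oblivious sketch with $\tn$ rows and $N$ passes give prediction error
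$w/(N\sqrt{\tn})$ whenever $\tn\ge\min\{N^2,\sqrt r\}$, up to logarithmic factors that do not depend
on any dimension. This accelerated rate requires no norm, mirror map or condition number. We prove
that it is optimal among randomized algorithms for all $N\le\tn$. The algorithm uses the sketch to
smooth the regularizer. The main technical result is that noise from a single random subspace of
dimension about $\sqrt r$ smooths an arbitrary convex regularizer at all relevant points
simultaneously. Convexity is necessary: for nonconvex regularizers no algorithm improves on
$w/\sqrt{\tn+N}$. As an application, minimax rates for sparse signal estimation are attained with a
sketch size near the square root of the statistical dimension.
\end{abstract}

\section{Introduction}

Sketching replaces a large data matrix by a few random combinations of its rows, so that the
difficult part of an optimization problem can be solved without access to the data
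\cite{Woodruff}. We study its use for regularized least squares,
\begin{equation}\label{eq:problem}
\min_{\beta\in\RR^d} f(\beta)=\frac12\nm{y-X\beta}^2+h(\beta),
\end{equation}
where $X\in\RR^{n\times d}$ has rank $r\ge1$ and $h:\RR^d\to\RR\cup\{+\infty\}$ is a regularizer,
which may include constraints. Let $\beta^*$ be a minimizer. Approximation error is measured by the
objective gap and by the semi-norm $\nm{u}_X=\nm{Xu}$. For convex $h$ the former controls the latter:
\begin{equation}\label{eq:growth}
\tfrac12\nm{\beta-\beta^*}_X^2\le f(\beta)-f(\beta^*).
\end{equation}

The Iterative Hessian Sketch (IHS) of Pilanci and Wainwright \cite{PW} sketches the quadratic term
of (\ref{eq:problem}) and corrects the result with exact gradients. Yang and Li \cite{YL} treat
general regularizers by a method called Iterative Sketching for Regularized Optimization (Iterative
SRO), which reuses one sketch throughout; see also \cite{WX}. They prove geometric convergence for
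every convex $h$, with no dependence on the conditioning of $X$. Both analyses need the sketch to be a
near-isometry on all directions in which the error can lie. This takes on the order of $r$ rows in
\cite{YL}, and the squared Gaussian width of those directions in \cite{PW}.

We ask what a sketch is worth when it is far too small to be such an isometry. As in these works,
$y$ and $h$ are known and the cost lies in accessing $X$. An algorithm first obtains a \emph{sketch}
$SX$, where $S\in\RR^{\tn\times n}$ is chosen independently of $X$. It then makes $N$ \emph{passes},
each of which is one product $Xu$ or $X^\top v$ with an adaptively chosen vector.

We assume that $h$ is lower semi-continuous with a compact domain $\cB$. Any regularizer can be put in
this form by restricting it to a compact set known to contain $\beta^*$, such as
$\{\lambda\nm\beta_1\le\nm y^2/2\}$ for the Lasso. The algorithm is given a number
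\begin{equation}\label{eq:width}
w\ \ge\ \gw(X\cB)=\E\max_{\beta\in\cB}\ip{g}{X\beta},\qquad g\sim\cN(0,I_n).
\end{equation}
This Gaussian width is unchanged by affine reparametrizations of $\beta$. It is at most $\sqrt r$
times the diameter of $X\cB$ and is often much smaller. For an $\ell^1$ ball it exceeds the diameter
by a factor $O(\sqrt{\log d})$.

To reach error $\eps$, the argument of \cite{PW} needs $\tn\gtrsim w^2/\eps^2$. A smaller sketch
locates $X\beta^*$ within distance $O(w/\sqrt{\tn})$. Continuing from there with the Frank--Wolfe
method \cite{Jaggi} gives error $w/\sqrt{\tn N}$. Accelerated methods are faster, but they need a
suitable mirror map for $\cB$ \cite{dGJ}. For general smooth objectives, acceleration fails already
on the cube \cite{GN}.

\subsection{Contributions and Main Results}

First, we prove that one sketch makes acceleration possible for every convex regularizer. Up to
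logarithmic factors in $w/\eps$ and in the failure probability, our algorithm achieves
\begin{equation}\tag{Theorem~\ref{thm:main}}
\nm{\hat\beta-\beta^*}_X\lesssim\frac{w}{N\sqrt{\tn}}
\qquad\text{whenever}\quad \tn\gtrsim\min\{N^2,\sqrt r\}.
\end{equation}
The requirement $\tn\gtrsim w^2/\eps^2$ is thus replaced by $\tn N^2\gtrsim w^2/\eps^2$. In any
dimension the sketch size can be lowered to $w/\eps$. If $r\le(w/\eps)^{4/3}$, then
$(w/\eps)^{2/3}$ products with $X$ suffice in total, including those that form the sketch.

Second, we prove matching lower bounds. Every randomized algorithm has error at least
$cw/(N\sqrt{\tn+N})$ on some convex instance (Theorem~\ref{thm:lower}), so the rate above is optimal
for $N\le\tn$. On some nonconvex instance every algorithm has error at least $cw/\sqrt{\tn+N}$
(Theorem~\ref{thm:nonconvex}). Yang and Li observed that their bounds favor convex regularizers.
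These results show that, below the rank, the gap is present for all algorithms.

Third, we apply the upper bound to signal estimation. An $\bar s$-sparse vector is estimated at the
rate $\sqrt{\bar s\log d/n}$ with about $\sqrt{\bar s\log d}$ rows and $(\bar s\log d)^{1/4}$ passes
(Corollary~\ref{cor:sparse}).

The closest earlier results concern particular geometries. Liu et al.\ \cite{Liu} obtain faster rates
for Euclidean quadratics whose Hessian has small trace. Karmarkar, O'Carroll and Sidford
\cite{KOS,KOS2} solve matrix games between a Euclidean ball and a simplex with
$\tilde O(\eps^{-2/3})$ products, and lower bounds for these games appear in \cite{KS,WF}. Our result
differs in two ways. Those methods rely on the Euclidean norm or the entropy, whereas here $h$ is
arbitrary and the substitute for a mirror map is built from the sketch. We also separate oblivious
products from adaptive ones and find the trade-off between them.

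\subsection{Notations}

We write $\nm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix, and
$\nm\cdot_F$ for the Frobenius norm. For a bounded set $\cT$, $\gw(\cT)=\E\sup_{t\in\cT}\ip gt$.
Comparison with two-point subsets shows that $\cT$ has diameter at most $3\gw(\cT)$. A
\emph{Gaussian embedding} with $m$ rows has independent $\cN(0,1/m)$ entries. The letters $c$ and $C$
denote positive absolute constants that may change from line to line, while numbered constants are
fixed. Throughout, $0<\eps\le w$, $0<\delta\le1/2$, and
\[
L=\log\frac{2w}{\eps\delta}.
\]
For convex $h$ we translate $\beta$ so that $0\in\cB$, which costs one pass.

\section{The Accelerated SRO Algorithm}\label{sec:alg}

Our subroutine is Iterative SRO \cite{YL} with a different starting point. Given an embedding $P$,
let $\beta^{(0)}$ minimize $h(\beta)-\ip y{X\beta}$, and let
\begin{equation}\label{eq:sro}
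\beta^{(i)}\in\argmin_\beta\ \frac12\nm{PX(\beta-\beta^{(i-1)})}^2
-\ip{y-X\beta^{(i-1)}}{X\beta}+h(\beta).
\end{equation}
We write $\ISRO(y,h,P,J)=\beta^{(J)}$. Once $PX$ is known, this costs $O(J+1)$ passes. The starting
point satisfies
\begin{equation}\label{eq:start}
f(\beta^{(0)})-f(\beta^*)\le\tfrac12\nm{\beta^{(0)}}_X^2 .
\end{equation}

The sketch used by Accelerated SRO consists of $P_1X,\dots,P_4X$, where the $P_i$ are independent
Gaussian embeddings with $m$ rows. For a large constant $C_1$ and a small constant $c_1$, the main
parameters are
\[
D=\frac{C_1w}{\sqrt m},\qquad \eta=\frac{\eps^2}{12w},\qquad \gamma=\frac{c_1m\eta}{w},\qquad
\alpha=\frac{\sqrt\gamma}2,\qquad T=\Big\lceil\frac1\alpha\log\frac{4D^2}{\eps^2}\Big\rceil .
\]
The remaining parameters control precision:
\[
\zeta=\frac{\gamma\eps}{8m},\qquad \rho_0=\frac{\delta\zeta}T,\qquad
J=\Big\lceil\log_2\frac D{\rho_0}\Big\rceil,\qquad
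M=\Big\lceil\frac1\delta\Big(\frac{mw}{\rho_0}\Big)^4\Big\rceil .
\]
If $D\le\eps$, the sketch is already large enough and we return
$\ISRO(y,h,P_1,\lceil\log_2(3w/\eps)\rceil)$. Otherwise the algorithm has three steps.

\medskip\noindent\textbf{Step 1 (localization).}
Compute $\beta^\circ=\ISRO(y,h,P_1,\lceil\log_2(18w/D)\rceil)$. Add to $h$ the constraint
$\nm{P_2X(\beta-\beta^\circ)}\le D/2$, and move the origin to $\beta^\circ$. In Steps 2 and 3, the
symbols $y,h,\cB,f$ refer to this new problem.

\medskip\noindent\textbf{Step 2 (smoothing).}
Draw independent uniform sign vectors $z_1,\dots,z_M\in\{\pm1\}^m$ and define
\begin{equation}\label{eq:smooth}
\tilde h(\beta)=\min\Big\{\frac1M\sum_{j=1}^M\big[h(\beta_j)-\eta\ip{z_j}{P_3X\beta_j}\big]\ :\
\frac1M\sum_{j=1}^M\beta_j=\beta\Big\}.
\end{equation}
This is a lower semi-continuous convex function with domain $\cB$. It depends on $X$ only through
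information that the algorithm already holds.

\medskip\noindent\textbf{Step 3 (acceleration).}
For $s\in\RR^n$ let
\[
\mathrm{Solve}(s)=\ISRO\big(\gamma^{-1}(y-(1-\gamma)s),\ \gamma^{-1}\tilde h,\ P_4,\ J\big).
\]
Let $\xi_0,\xi_1,\dots$ be independent $\cN(0,I_n)$ vectors. Set $s_0=0$,
$\hat\beta_0=b_0=\mathrm{Solve}(0)$ and $x_0=v_0=Xb_0+\zeta\xi_0$. For $t=1,\dots,T$ set
\begin{equation}\label{eq:loop}
\begin{aligned}
q_t&=(1-\alpha)x_{t-1}+\alpha v_{t-1}, &\quad s_t&=(1-\alpha)s_{t-1}+\alpha q_t,\\
b_t&=\mathrm{Solve}(s_t), & v_t&=Xb_t+\zeta\xi_t,\\
\hat\beta_t&=(1-\alpha)\hat\beta_{t-1}+\alpha b_t, & x_t&=(1-\alpha)x_{t-1}+\alpha v_t .
\end{aligned}
\end{equation}
Return $\hat\beta=\beta^\circ+\hat\beta_T$.

\medskip
Step 3 is Nesterov's accelerated scheme \cite{Nesterov,Tseng}. It linearizes all but a fraction
$\gamma$ of the quadratic term and leaves that fraction to the sketch. The small noise $\zeta\xi_t$
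makes the trajectory nearly independent of $P_4$, so that $P_4$ can be reused. Accurate inner solves
alone would not ensure this, because momentum can amplify small errors exponentially \cite{AK}.

Step 2 is the primal form of randomized smoothing \cite{DBW,ALST}. Each vector $P_3^\top z_j$ is
standard Gaussian. Independent Gaussian vectors would cost $M$ products with $X$, while these cost
only $m$.

\section{Approximation Error Bounds}\label{sec:bounds}

The convergence of Iterative SRO is governed by the following sets.

\begin{definition}[Error sets]
For problem (\ref{eq:problem}) with convex $h$, let
\[
\cS(\rho)=\{X(\beta-\beta^*):f(\beta)\le f(\beta^*)+\rho^2\}.
\]
For $u$ in the range of $X$, let $\cS_u(\rho)$ be the corresponding set for the response
$\gamma^{-1}(y+u)$ and the regularizer $\gamma^{-1}\tilde h$.
\end{definition}

One iteration (\ref{eq:sro}) with $m$ rows halves $\rho$ if $\gw(\cS(\rho))\le c_0\sqrt m\,\rho$,
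where $c_0\le1$ is an absolute constant (Lemma~\ref{lem:sro}). For the original problem this
condition may fail once $\rho$ is below $w/\sqrt m$. The next theorem shows that smoothing restores
it for all the subproblems of Step 3.

\subsection{General Bound}

\begin{theorem}[Uniform smoothing]\label{thm:smooth}
Suppose that $h$ is convex, $\eps<D$, $\nm\beta_X\le D$ on $\cB$, and $m\ge CL\sqrt r$. With
probability at least $1-4\delta$ over $P_3$ and the $z_j$, we have $|\tilde h-h|\le\eps^2/4$ on $\cB$
and
\[
\gw(\cS_u(\rho))\le c_0\sqrt m\,\rho\qquad\text{for all }\nm u\le2D\text{ and all }\rho\in[\rho_0,D].
\]
\end{theorem}

\begin{remark}
The conjugate of $\tilde h$ is an average of translates of the conjugate of $h$, and all the
translations come from one $m$-dimensional subspace. This average can have kinks, and the iterates may
be drawn to them. The proof shows that $k$ directions of excessive curvature at a given point have
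probability about $e^{-ckm/L}$. There are effectively $e^{CrL}$ points to consider, so no point has
more than $O(rL^2/m)$ such directions. A sketch with $m$ rows can absorb them as soon as
$m\gtrsim L\sqrt r$.
\end{remark}

\subsection{Accelerated Rate with Convex Regularization}

\begin{theorem}\label{thm:rank}
Let $h$ be convex and $m\ge CL\sqrt r$. Accelerated SRO makes at most
$CL^2\big(1+w/(\eps\sqrt m)\big)$ passes, and $f(\hat\beta)\le f(\beta^*)+\eps^2$ with probability at
least $1-8\delta$.
\end{theorem}

The rank can be lowered to about $w^2/\eps^2$ by a further embedding $\Pi$. The matrix $\Pi X$ is
never formed, since a product with it costs one product with $X$. This gives our main result.

\begin{theorem}\label{thm:main}
Let $h$ be convex and
\[
\tn\ge CL^3\min\Big\{\frac w\eps,\ \sqrt r\Big\}.
\]
There is an algorithm that uses one data-oblivious sketch with at most $\tn$ rows and
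\[
N\le CL^4\Big(1+\frac{w}{\eps\sqrt{\tn}}\Big)
\]
passes, and whose output satisfies, with probability at least $1-\delta$,
\[
\tfrac12\nm{\hat\beta-\beta^*}_X^2\le f(\hat\beta)-f(\beta^*)\le\eps^2 .
\]
\end{theorem}

The rate cannot be improved, even for a Euclidean ball. In both lower bounds below, the algorithm may
be randomized, may choose $S$ after seeing $y$ and $h$, and has unlimited computation.

\begin{theorem}\label{thm:lower}
For all $\tn,N\ge1$ there are $n=d\le C(\tn+N)$, a vector $y$, a Euclidean ball $\cB$ and a number
$w>0$ with the following property. Let $h$ be the indicator function of $\cB$. For every algorithm
with sketch size $\tn$ and $N$ passes there is an $X$ satisfying (\ref{eq:width}) on which, with
probability at least $1/2$,
\[
\nm{\hat\beta-\beta^*}_X\ge\frac{cw}{N\sqrt{\tn+N}} .
\]
\end{theorem}

\begin{remark}\label{rem:range}
For $N\le\tn$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to logarithmic factors wherever the
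former applies. Up to such factors, the total number of products satisfies
\[
(w/\eps)^{2/3}\ \lesssim\ \tn+N\ \lesssim\ (w/\eps)^{2/3}+\min\{w/\eps,\sqrt r\}
\]
in the worst case, where the lower bound uses matrices of rank $O((w/\eps)^{2/3})$. We do not know
whether the rate $w/(N\sqrt{\tn})$ persists when $\tn$ is smaller than both $N^2$ and $\sqrt r$.
\end{remark}

\subsection{No Acceleration with Nonconvex Regularization}

\begin{theorem}\label{thm:nonconvex}
For every $q\ge1$ there are $n,d\le Cq$, a finite set $\cB\subset\RR^d$ and a number $w>0$ with the
following property. Let $y=0$ and let $h$ be the indicator function of $\cB$. For every algorithm with
$\tn+N\le q$ that returns a point of $\cB$, there is an $X$ satisfying (\ref{eq:width}) on which, with
probability at least $1/2$,
\[
f(\hat\beta)-f(\beta^*)\ge\frac{cw^2}q\qquad\text{and}\qquad
\nm{\hat\beta-\beta^*}_X\ge\frac{cw}{\sqrt q}.
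\]
\end{theorem}

The convex hull of this set has the same width. On the hull, Theorem~\ref{thm:rank} gives an objective
gap of $w^2/q^3$, up to logarithmic factors, from $q$ products.

\section{Sketching for Sparse Signal Estimation}\label{sec:stat}

Consider the linear model $y=X\bar\beta+e$, where $\bar\beta$ lies in a known closed convex set
$\cK\ni0$. Let $\nm\cdot_\sharp$ be any norm on $\RR^d$, with dual norm $\nm\cdot_\flat$.

\begin{assumption}\label{as:compat}
For known numbers $A$ and $K\ge1$, we have
$\nm{\beta-\bar\beta}_\sharp\le A\nm{\beta-\bar\beta}_X$ for all $\beta\in\cK$, and
$A\,\E\nm{X^\top g}_\flat\le\sqrt K$.
\end{assumption}

The number $K$ plays the role of the statistical dimension. It bounds the squared width of the
normalized error directions, which sets the sketch size for IHS.

\begin{theorem}\label{thm:stat}
Suppose that Assumption~\ref{as:compat} holds, and that we are given positive numbers
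$a\ge A\nm{X^\top e}_\flat$ and $R\ge\max\{\nm{\bar\beta}_X,16a\}$. Put
$I=\lceil\log_2(R/8a)\rceil$ and $L'=\log(16KI/\delta)$. If $\tn\ge CIL'^3\sqrt K$, then one sketch
with $\tn$ rows and $CIL'^4(1+\sqrt{IK/\tn})$ passes suffice to find $\hat\beta\in\cK$ with
$\nm{\hat\beta-\bar\beta}_X\le8a$, with probability at least $1-\delta$.
\end{theorem}

For sparse estimation we use the normalization of \cite{YL}. The columns of $X$ have norm at most
one, and the entries of $e$ are independent, centered and sub-Gaussian with variance proxy
$\sigma^2/n$.

\begin{corollary}\label{cor:sparse}
Let $\bar\beta$ be $\bar s$-sparse and let $\cK=\{\beta:\nm\beta_1\le\nm{\bar\beta}_1\}$. Suppose that
$\nm{\beta-\bar\beta}_X^2\ge\kappa\nm{\beta-\bar\beta}^2$ on $\cK$, with $\kappa\in(0,1]$. Then
Theorem~\ref{thm:stat} applies with $K=8\bar s\log(2d)/\kappa$, and with probability at least
$1-\delta-2/d$,
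\[
\nm{\hat\beta-\bar\beta}\le\frac{32\sigma}\kappa\sqrt{\frac{\bar s\log d}n}.
\]
\end{corollary}

For constant $\kappa$ and $\bar s\le d^{1-c}$ this is the minimax rate \cite{RWY}. Up to logarithmic
factors, it is attained with $\sqrt K$ rows and $K^{1/4}$ passes. For large $\bar s$ the sketch
therefore has fewer rows than $\bar\beta$ has nonzero entries. No upper sparse eigenvalue condition is
assumed. Theorem~\ref{thm:stat} applies in the same way to group norms and to the nuclear norm.

\section{Time Complexity}

Accelerated SRO spends $O((\tn+N)\,\mathsf{nnz}(X))$ operations on products with $X$, where
$\mathsf{nnz}(X)$ is the number of nonzero entries. Theorem~\ref{thm:main} adds products with $\Pi$,
which do not involve $X$. The remaining work consists of $O(N)$ convex programs of the form
(\ref{eq:sro}). In Step 3 these are written in the variables $\beta_1,\dots,\beta_M$ of
(\ref{eq:smooth}), and by Lemma~\ref{lem:sro} it is enough to solve them to accuracy $\rho_0^2/32$.
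The number $M$ is polynomial in $w/(\eps\delta)$, but of high degree. Our results concern access to
the data, and we make no claim of a faster overall running time.

\section{Conclusion}

A sketch that is too small to precondition a regularized least squares problem can still be used to
smooth its regularizer. For every convex regularizer this gives the optimal error $w/(N\sqrt{\tn})$,
up to logarithmic factors, in the range $\min\{N^2,\sqrt r\}\lesssim\tn$ and $N\le\tn$. No such gain is
possible for general nonconvex regularizers. The range described in Remark~\ref{rem:range} remains open.

\appendices
\section{Proofs}

We use Gaussian concentration: a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds
its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$. We also use the following deviation
inequality.

\begin{lemma}[\cite{LMPV}]\label{lem:dev}
Let $P$ be a Gaussian embedding with $m$ rows, and let $0\in\cT\subset\{t:\nm t\le R\}$. For $u\ge0$,
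with probability at least $1-2e^{-u^2}$,
\[
\sup_{t\in\cT}\big|\nm{Pt}-\nm t\big|\le C\,\frac{\gw(\cT)+uR}{\sqrt m}.
\]
\end{lemma}

The constants are chosen in the order $c_0$, $C_1$, $c_1$, and finally the constant in
$m\ge CL\sqrt r$. We take $c_1\le\min\{C_1^{-2},c_0^2/64\}$. Suppose that $\eps<D$ and
$m\ge CL\sqrt r$. Then $\gamma=c_1C_1^2\eps^2/(12D^2)\le1/12$, $m\le C_1^2w^2/\eps^2$ and $r\le m^2$.
Consequently
\begin{equation}\label{eq:logs}
m,\quad r,\quad \gamma^{-1},\quad T,\quad w/\rho_0,\quad M\quad\text{are all at most }e^{CL}.
\end{equation}

\subsection{Iterative SRO and Localization}

The first lemma is a version for sublevel sets of the contraction arguments in \cite{PW,YL}.

\begin{lemma}\label{lem:sro}
Let $h$ be convex, let $P$ be a Gaussian embedding with $m$ rows, and suppose that
$\gw(\cS(\rho))\le c_0\sqrt m\,\rho$. With probability at least $1-4e^{-cm}$, the following holds for
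every $\beta'$ with $f(\beta')\le f(\beta^*)+\rho^2$. If $\beta''$ minimizes the objective in
(\ref{eq:sro}), with $\beta^{(i-1)}=\beta'$, to within $\rho^2/32$, then
$f(\beta'')\le f(\beta^*)+\rho^2/4$.
\end{lemma}

\begin{proof}
Write $\cS=\cS(\rho)$ and $A=P^\top P-I$. By (\ref{eq:growth}), the sets $\cS\pm\cS$ have radius at
most $3\rho$. Their width is at most $2c_0\sqrt m\rho$. Apply Lemma~\ref{lem:dev} to both sets with
$u=c\sqrt m$. For small $c_0$ and $c$ we get $|\ip t{At}|\le\rho^2/4$ on both. By polarization,
\[
|\ip e{Ae'}|\le\rho^2/8\qquad\text{for all }e,e'\in\cS .
\]
Up to a constant, the objective in (\ref{eq:sro}) is the convex function
\[
F(\beta)=f(\beta)-f(\beta^*)+\tfrac12\ip e{Ae}-\ip e{Ae'},\qquad
e=X(\beta-\beta^*),\quad e'=X(\beta'-\beta^*).
\]
Since $F(\beta^*)=0$ and $F(\beta'')\le\rho^2/32$, we have $F\le\rho^2/32$ on the segment
$[\beta^*,\beta'']$. The function $f$ is continuous on this segment. If the conclusion failed, some
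point of the segment would have $f(\beta)-f(\beta^*)=\rho^2/4$. At that point
$F\ge\rho^2(\frac14-\frac1{16}-\frac18)=\rho^2/16$, a contradiction.
\end{proof}

We always have $\gw(\cS(\rho))\le w$, and (\ref{eq:start}) bounds the initial gap by $(3w)^2$. Applying
Lemma~\ref{lem:sro} at the levels $3w2^{-i}$ gives the following. If $w/(c_0\sqrt m)\le\rho<3w$ and
$i=\lceil\log_2(3w/\rho)\rceil$, then
\begin{equation}\label{eq:plain}
f(\beta^{(i)})\le f(\beta^*)+\rho^2\quad\text{with probability at least }1-4ie^{-cm}.
\end{equation}
This remains true if each iteration is solved only to within $\rho^2/32$.

\begin{lemma}\label{lem:local}
Let $\eps<D$ and $m\ge CL$. With probability at least $1-\delta$, the constraint added in Step 1 is
satisfied by $\beta^*$, and every $\beta\in\cB$ satisfying it has $\nm{\beta-\beta^\circ}_X\le D$.
\end{lemma}

\begin{proof}
Take $C_1\ge6/c_0$. By (\ref{eq:plain}) with $\rho=D/6$ and by (\ref{eq:growth}), we have
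$\nm{\beta^*-\beta^\circ}_X\le D/4$. Condition on $P_1$ and let
$\cT=\{t\in X(\cB-\beta^\circ):\nm t\le D\}$. For large $C_1$, Lemma~\ref{lem:dev} gives
$|\nm{P_2t}-\nm t|\le D/4$ on $\cT$, with probability at least $1-2e^{-cm}$. Hence $\beta^*$ satisfies
the constraint, and no $\beta\in\cB$ with $\nm{\beta-\beta^\circ}_X=D$ does. The constrained set is
convex and contains $\beta^\circ$, so it has no point at a larger distance either.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

Identify the range of $X$ with $\RR^r$, and project all vectors of $\RR^n$ onto it. Then
$\sqrt m\,P_3^\top$ becomes an $r\times m$ standard Gaussian matrix $G$. Let $g_j=Gz_j/\sqrt m$ and
$\cC=X\cB$. The set $\cC$ is convex, contains $0$, and has radius at most $D$. Put
\[
\ell=8\log M\le CL,\qquad k=c_0^2m/4\ge3,\qquad \tau_0=\gamma\rho_0/\sqrt k .
\]

\emph{Part 1: three events.}
By Hoeffding's inequality and a union bound, with probability at least $1-M^{-2}$,
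\begin{equation}\label{eq:code}
\ip{z_i}{z_j}^2\le\ell m\qquad\text{for all }i\ne j .
\end{equation}
Since $\E\nm{M^{-1}\sum_jz_jz_j^\top-I}_F^2\le m^2/M$, with probability at least $1-m^2/M$,
\begin{equation}\label{eq:iso}
\frac1M\sum_jz_jz_j^\top\preceq2I .
\end{equation}
Both failure probabilities are at most $\delta$. Fix sign vectors satisfying (\ref{eq:code}) and
(\ref{eq:iso}).

Let $\omega=M^{-1}\sum_j\max_{p\in\cC}|\ip{g_j}p|$. This is a $D$-Lipschitz function of $G$ with mean
at most $2w$. Hence $\omega\le3w$ except with probability $e^{-m/2C_1^2}\le\delta$. Convexity of $h$
gives $\tilde h\ge h-\eta\omega$, and taking all $\beta_j=\beta$ in (\ref{eq:smooth}) gives
$\tilde h\le h+\eta\omega$. As $3\eta w=\eps^2/4$, the first assertion follows.

\emph{Part 2: passing to conjugates.}
For $\theta,u\in\RR^r$ define
\begin{align*}
\phi_0(\theta)&=\max_\beta\{\ip{y+\theta}{X\beta}-h(\beta)\},\\
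\Phi_0(\theta)&=\max_\beta\{\ip{y+\theta}{X\beta}-\tilde h(\beta)\}
=\frac1M\sum_j\phi_0(\theta+\eta g_j),\\
\Gamma_0(u)&=\max_\beta\Big\{\ip{y+u}{X\beta}-\frac\gamma2\nm{X\beta}^2-\tilde h(\beta)\Big\}
=\min_\theta\Big\{\Phi_0(\theta)+\frac{\nm{u-\theta}^2}{2\gamma}\Big\}.
\end{align*}
The last equality follows from the minimax theorem and the identity
$-\frac\gamma2\nm p^2=\min_\theta\{\ip{\theta-u}p+\nm{\theta-u}^2/2\gamma\}$.

Let $g\sim\cN(0,I_r)$ be independent of $G$. If $\beta$ has gap at most $\rho^2$ in the problem
defining $\cS_u(\rho)$, then $\Gamma_0(u+\tau g)\ge\Gamma_0(u)-\gamma\rho^2+\tau\ip g{X\beta}$.
Maximizing over $\beta$ and averaging over $g$ gives
\[
\tau\gw(\cS_u(\rho))\le\gamma\rho^2+\E_g\Gamma_0(u+\tau g)-\Gamma_0(u).
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\E_g\Gamma_0(u+\tau g)-\Gamma_0(u)\le k\tau^2/\gamma
\qquad\text{for all }\nm u\le2D,\ \tau\in[\tau_0,D].
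\end{equation}
Indeed, the choice $\tau=\gamma\rho/\sqrt k$ then gives
$\gw(\cS_u(\rho))\le2\sqrt k\rho=c_0\sqrt m\rho$.

In order to differentiate, let $\nu=\tau_0^2/(\gamma w)$ and $\phi(\theta)=\E_g\phi_0(\theta+\nu g)$.
The subgradients of $\phi_0$ lie in $\cC$. So $\phi$ is smooth and convex, $\nabla\phi\in\cC$, and
$0\le\phi-\phi_0\le\nu w$. Gaussian integration by parts gives
\[
\tr\nabla^2\phi(\theta)=\nu^{-1}\E_g\ip g{\nabla\phi_0(\theta+\nu g)}\le\Lambda:=w/\nu,
\qquad \gamma\Lambda=kw^2/\rho_0^2 .
\]
Define $\Phi$ and $\Gamma$ from $\phi$ by the right-hand formulas above. Then
$0\le\Gamma-\Gamma_0\le\tau_0^2/\gamma$. Put
\[
H(\theta)=\nabla^2\Phi(\theta),\qquad
\df(\theta)=\tr\big[\gamma H(\theta)(I+\gamma H(\theta))^{-1}\big]\in[0,r].
\]
The minimizer $\theta(u)$ in the definition of $\Gamma(u)$ is given by the inverse of the
diffeomorphism $\theta\mapsto\theta+\gamma\nabla\Phi(\theta)$. Also
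$\nabla\Gamma(u)=\nabla\Phi(\theta(u))$, so $\tr\nabla^2\Gamma(u)=\df(\theta(u))/\gamma$. A second
integration by parts yields
\begin{equation}\label{eq:heat}
\E_g\Gamma(u+\tau g)-\Gamma(u)=\frac1\gamma\int_0^\tau t\,\E_g\df(\theta(u+tg))\,dt .
\end{equation}

\emph{Part 3: an exponential moment at a fixed point.}
We claim that for every fixed $\theta$,
\begin{equation}\label{eq:moment}
\E_G\Big[\mathbf 1_{\{\omega\le3w\}}\exp\Big(\frac{m\df(\theta)}{2\ell}\Big)\Big]
\le\exp\Big(\frac{4c_1m^2}\ell+\frac12\Big).
\end{equation}
Regard $U=\frac{\gamma m}{\ell\eta^2}\Phi(\theta)$ as a function of $G\in\RR^{r\times m}$. It is smooth
and convex, so $G\mapsto G+\nabla U(G)$ is a diffeomorphism. We change variables in the Gaussian
integral, as in transport proofs of Gaussian inequalities \cite{Talagrand}, and obtain
\begin{equation}\label{eq:MA}
\E_G\Big[\det(I+\nabla^2U)\exp\big(-\ip G{\nabla U}-\tfrac12\nm{\nabla U}_F^2\big)\Big]=1 .
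\end{equation}
Let $p_j\in\cC$ and $H_j\succeq0$ be the gradient and Hessian of $\phi$ at $\theta+\eta g_j$. Then
\[
\nabla U=\frac{\gamma m}{\ell\eta}W,\qquad W=\frac1{M\sqrt m}\sum_jp_jz_j^\top,\qquad
\nabla^2U=\frac\gamma{\ell M}\sum_jH_j\otimes z_jz_j^\top .
\]
We have $\ip GW=M^{-1}\sum_j\ip{g_j}{p_j}\le\omega$, and (\ref{eq:iso}) gives $\nm W_F^2\le2D^2/m$.
Since $\gamma m/(\ell\eta)=c_1m^2/(\ell w)$, on the event $\omega\le3w$,
\begin{equation}\label{eq:cost}
\ip G{\nabla U}+\tfrac12\nm{\nabla U}_F^2
\le\frac{3c_1m^2}\ell+\frac{c_1^2C_1^2m^2}{\ell^2}\le\frac{4c_1m^2}\ell .
\end{equation}

It remains to bound the determinant from below. Let
\[
Z=(I+\gamma H(\theta))^{-1/2},\qquad B_j=\gamma ZH_jZ,\qquad B=\frac1M\sum_jB_j,\qquad
Q=\frac1M\sum_jB_j\otimes z_jz_j^\top .
\]
Then $0\preceq B\preceq I$, $\tr B=\df(\theta)$, $\tr B_j\le\gamma\Lambda$ and $\tr Q=m\df(\theta)$.
Every $\tr(B_iB_j)$ is nonnegative, so (\ref{eq:code}) and the choice of $M$ give
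\[
\tr Q^2=\frac1{M^2}\sum_{i,j}\tr(B_iB_j)\ip{z_i}{z_j}^2
\le\ell m\tr B^2+\frac{m^2(\gamma\Lambda)^2}M\le\ell m\df(\theta)+1 .
\]
Now $Q/\ell=(Z\otimes I)\nabla^2U(Z\otimes I)$ with $\nm Z\le1$, so
$\det(I+\nabla^2U)\ge\det(I+Q/\ell)$. Using $\log(1+x)\ge x-x^2/2$ for $x\ge0$, we get
\[
\log\det(I+\nabla^2U)\ge\frac{\tr Q}\ell-\frac{\tr Q^2}{2\ell^2}
\ge\frac{m\df(\theta)}{2\ell}-\frac12 .
\]
Together with (\ref{eq:MA}) and (\ref{eq:cost}), this proves (\ref{eq:moment}).

\emph{Part 4: uniformity.}
Let $\mu=\cN(0,2D^2I_r)$. Integrate (\ref{eq:moment}) with respect to $\mu$ and apply Markov's
inequality. Outside a further event of probability $\delta$,
\begin{equation}\label{eq:integrated}
\int\exp\Big(\frac{m\df(\theta)}{2\ell}\Big)d\mu(\theta)
\le\frac1\delta\exp\Big(\frac{4c_1m^2}\ell+\frac12\Big).
\end{equation}
Fix such a $G$. Let $t_0=\tau_0/\sqrt r$, $t\in[t_0,D]$ and $\nm u\le2D$. The random point
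$\theta(u+tg)$ has density
\[
\det(I+\gamma H(\theta))\,(2\pi t^2)^{-r/2}
\exp\Big(-\frac{\nm{\theta+\gamma\nabla\Phi(\theta)-u}^2}{2t^2}\Big).
\]
Since $\nm{\gamma\nabla\Phi(\theta)-u}\le3D$, the squared norm in the exponent is at least
$\nm\theta^2/2-9D^2$. First replace $t$ by $D$ in the exponent and then use this bound. The density is
at most that of $\mu$ multiplied by
\[
e^{9/2}\big[(1+\gamma\Lambda)\sqrt2D/t_0\big]^r\le e^{CrL},
\]
where we used (\ref{eq:logs}). By Jensen's inequality and (\ref{eq:integrated}),
\[
\E_g\df(\theta(u+tg))\le\frac{2\ell}m\Big(CrL+\log\frac1\delta+\frac12\Big)+8c_1m
\le\frac{CrL^2}m+\frac k2\le k .
\]
The last step uses $m\ge CL\sqrt r$. For $t<t_0$ we use $\df\le r$. Then (\ref{eq:heat}) gives
\[
\E_g\Gamma_0(u+\tau g)-\Gamma_0(u)
\le\frac1\gamma\Big(\tau_0^2+\frac{rt_0^2}2+\frac{k\tau^2}2\Big)\le\frac{k\tau^2}\gamma .
\]
This is (\ref{eq:goal}). \qed

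\subsection{Proofs of Theorems~\ref{thm:rank} and~\ref{thm:main}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rank}}]
If $D\le\eps$, the claim follows from (\ref{eq:plain}). Let $\eps<D$. Then $T\le CLD/\eps$ and
$J\le CL$, which gives the number of passes. Condition on $P_1,P_2,P_3$ and the $z_j$, and assume the
conclusions of Lemma~\ref{lem:local} and Theorem~\ref{thm:smooth}. These fail with probability at most
$5\delta$. The output depends on $q_t,s_t,v_t,x_t$ only through their projections onto the range of
$X$, so we again project all vectors.

Let $\tilde f(\beta)=\frac12\nm{y-X\beta}^2+\tilde h(\beta)$ and
\[
l_s(\beta)=\tilde f(\beta)-\frac{1-\gamma}2\nm{X\beta-s}^2 .
\]
This function is concave in $s$ and convex in $\beta$. Up to a constant, it is $\gamma$ times the
objective treated by $\mathrm{Solve}(s)$. All its minimizers have the same prediction $p(s)=X\beta$, and
\begin{equation}\label{eq:lsc}
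l_s(\beta)\ge\min l_s+\frac\gamma2\nm{X\beta-p(s)}^2 .
\end{equation}
Call $P_4$ \emph{accurate at $s$} if $l_s(\mathrm{Solve}(s))\le\min l_s+\gamma\rho_0^2$. In that case
$\nm{X\,\mathrm{Solve}(s)-p(s)}\le\sqrt2\rho_0$.

Fix $s$ with $\nm s\le2D$. By (\ref{eq:start}), $\mathrm{Solve}(s)$ starts with gap at most $D^2$. By
Theorem~\ref{thm:smooth} with $u=-(1-\gamma)s$, Lemma~\ref{lem:sro} applies at each level $D2^{-i}$
with $0\le i<J$. So $P_4$ is accurate at $s$ with probability at least $1-4Je^{-cm}$.

\emph{Reusing $P_4$.}
Put $\Delta=m\zeta=\gamma\eps/8$. Consider an ideal run of Step 3 in which $v_t=p(s_t)+\zeta\xi_t$. Its
sequence $(s_t,v_t)$ is independent of $P_4$. Since $\sqrt r\le m/2$, with probability at least
$1-\delta$ it satisfies
\begin{equation}\label{eq:close}
\nm{v_t-p(s_t)}\le\Delta\qquad(0\le t<T).
\end{equation}
On this event $\nm{s_t}\le2D$ for all $t\le T$, because $s_t$ is a convex combination of
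$0,v_0,\dots,v_{t-1}$. By independence, $P_4$ is then accurate at all of the ideal $s_0,\dots,s_T$,
except with probability $4J(T+1)e^{-cm}\le\delta$.

Given $P_4$, we couple the actual run with the ideal one step by step. Suppose that they share
$v_0,\dots,v_{t-1}$, and hence $s_t$, and that $P_4$ is accurate at $s_t$. The two conditional laws of
$v_t$ are Gaussian with covariance $\zeta^2I$, and their means differ by at most $\sqrt2\rho_0$. Their
total variation distance is at most $\rho_0/\zeta=\delta/T$, and we use a maximal coupling. It follows
that, with probability at least $1-3\delta$, the actual run satisfies (\ref{eq:close}) and $P_4$ is
accurate at every actual $s_t$. Assume this from now on.

\emph{The accelerated recursion.}
Since $\sqrt2\rho_0\le\Delta$, we have $\nm{v_t-Xb_t}\le2\Delta$ for $t<T$. Averaging gives
$\nm{x_t-X\hat\beta_t}\le2\Delta$. Put $a_t=\nm{Xb_t-p(s_{t-1})}$. From
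\[
X\hat\beta_t-q_t=(1-\alpha)(X\hat\beta_{t-1}-x_{t-1})+\alpha(Xb_t-v_{t-1})
\]
we get $\nm{X\hat\beta_t-q_t}\le\alpha a_t+2\Delta$. As $l_{q_t}$ is convex and $l_{q_t}\le\tilde f$,
\[
\tilde f(\hat\beta_t)\le l_{q_t}(\hat\beta_t)+\tfrac12\nm{X\hat\beta_t-q_t}^2
\le(1-\alpha)\tilde f(\hat\beta_{t-1})+\alpha\,l_{q_t}(b_t)+\alpha^2a_t^2+4\Delta^2 .
\]
Let $d_t=\min l_{s_t}\le\min\tilde f$. Accuracy at $s_t$, concavity in $s$ and (\ref{eq:lsc}) give
\[
d_t\ge l_{s_t}(b_t)-\Delta^2
\ge(1-\alpha)\Big(d_{t-1}+\frac\gamma2a_t^2\Big)+\alpha\,l_{q_t}(b_t)-\Delta^2 .
\]
Subtracting, and using $\alpha^2=\gamma/4\le(1-\alpha)\gamma/2$, we obtain
\[
\tilde f(\hat\beta_t)-d_t\le(1-\alpha)\big(\tilde f(\hat\beta_{t-1})-d_{t-1}\big)+5\Delta^2 .
\]
Initially $\tilde f(\hat\beta_0)-d_0\le D^2/2+\Delta^2\le D^2$. Therefore
\[
\tilde f(\hat\beta_T)-\min\tilde f\le e^{-\alpha T}D^2+5\Delta^2/\alpha\le\eps^2/2 .
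\]
Finally $|\tilde f-f|\le\eps^2/4$ on the localized domain, and that domain contains a minimizer of the
original problem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\Pi$ be a Gaussian embedding with $n'=\lceil C(w^2/\eps^2+L)\rceil$ rows. For
$g\sim\cN(0,I_{n'})$ we have $\E_\Pi\gw(\Pi X\cB)\le w\,\E\nm g/\sqrt{n'}\le w$. Moreover
$\gw(\Pi X\cB)$ is a $(3w/\sqrt{n'})$-Lipschitz function of the standard Gaussian matrix
$\sqrt{n'}\,\Pi$, because $X\cB$ has radius at most $3w$ and $\E\nm{A^\top g}\le\nm A_F$ for every
matrix $A$. Hence $\gw(\Pi X\cB)\le2w$ with probability at least $1-\delta/4$.

Run $J'=\lceil\log_2(3w/\eps)\rceil\le CL$ iterations of (\ref{eq:sro}) with $P=\Pi$, solving each to
within $\eps^2/36$. By (\ref{eq:plain}), the final gap is at most $\eps^2$ except with probability
$\delta/4$.

The iteration that starts from $\beta'$ is an instance of (\ref{eq:problem}) with design $\Pi X$,
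response $\Pi X\beta'$ and convex regularizer $h(\beta)-\ip{X^\top(y-X\beta')}\beta$. Two passes set it
up. Its domain is $\cB$ and its rank is $r'\le\min\{r,n'\}$. We solve it by Accelerated SRO with
parameters $2w$, $\eps/6$ and $\delta/(16J')$, using four new embeddings with
$m=\lfloor\tn/4J'\rfloor$ rows each. We have $\sqrt{r'}\le C\sqrt L\min\{\sqrt r,w/\eps\}$, so the
assumption on $\tn$ implies the hypothesis of Theorem~\ref{thm:rank}. All $J'$ calls succeed with
probability at least $1-\delta/2$.

The sketches required have the form $(P\Pi)X$. All $4J'$ matrices $P\Pi$ can be drawn in advance and
stacked into one matrix $S$ with at most $\tn$ rows. A product with $\Pi X$ or its transpose costs one
pass. The number of passes is therefore at most
$CJ'L^2(1+w/(\eps\sqrt m))\le CL^4(1+w/(\eps\sqrt{\tn}))$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

In both proofs $X$ is random. We show that for every deterministic algorithm, with probability at least
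$0.7$, inequality (\ref{eq:width}) holds and the algorithm has the stated error. Averaging over the
random bits of a randomized algorithm then yields a fixed matrix $X$.

\begin{lemma}\label{lem:inverse}
If $g\sim\cN(0,I_p)$ with $p\ge5$, $a\in\RR^p$ and $t\in\RR$, then
$\E\nm{a+tg}^{-2}\le(\nm a^2+(p-4)t^2)^{-1}$.
\end{lemma}

\begin{proof}
This bound is standard. We may take $t=1$. The variable $\nm{a+g}^2$ has law $\chi^2_{p+2j}$, where $j$
is Poisson with mean $\nm a^2/2$. So the expectation equals $\iota=\E(p-2+2j)^{-1}$. The Poisson
identity gives $\nm a^2\iota=\E\frac{2j}{p-4+2j}$, and clearly $(p-4)\iota\le\E\frac{p-4}{p-4+2j}$. The
two right-hand sides sum to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $n=d=b(\tn+N)$ for a large integer constant $b$. Let $y$ be a unit vector, and let $X$ have
independent $\cN(0,1)$ entries. Following the hidden-block method of \cite{BHSW} (see also \cite{DEM}),
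we reveal more than the algorithm asks for. We maintain the following property. In orthonormal bases
determined by the revealed information, all of $X$ is known except a lower right $k\times k$ block $Y$,
which is conditionally standard Gaussian. In addition, a known matrix $E$ satisfies $EX=(0\ \ Y)$.

\emph{The sketch.}
We may assume that $S$ has $\tn$ orthonormal rows. Take these as the first left basis vectors, and take
a basis of the row space of $SX$ as the first right basis vectors. Then
\[
X=\begin{pmatrix}R&0\\F&Y\end{pmatrix},
\]
where $F$ and $Y$ are standard Gaussian and independent of each other and of $R$. Reveal $F$, and put
$E_0=(-FR^{-1}\ \ I)$.

The singular values of an $i\times j$ standard Gaussian matrix with $i\ge j$ lie within $\sqrt j+t$ of
$\sqrt i$ with probability at least $1-2e^{-t^2/2}$ \cite{Vershynin}. So for large $b$, with
probability at least $0.99$, the singular values of $R$ lie in $[\sqrt n/2,2\sqrt n]$ and
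$\nm F\le2\sqrt n$. In that case $\nm{E_0}\le5$. Write $y=(y_1,y_2)$. Given $R$, the vector $E_0y$ has
the law of $y_2+\nm{R^{-1}y_1}g$. Lemma~\ref{lem:inverse} gives $\E[\nm{E_0y}^{-2}\mid R]\le8$ whenever
$\nm R\le2\sqrt n$.

\emph{The passes.}
Append one last pass that computes $X\hat\beta$. Each pass is determined by known entries and one
product $Y^\top v$ or $Yu$ with a unit vector. In the first case, use $v$ and $Y^\top v/\nm{Y^\top v}$ as
the next left and right basis vectors. In the second case, use $Yu/\nm{Yu}$ and $u$. The block then takes
the respective forms
\[
Y=\begin{pmatrix}\chi&0\\g&Y'\end{pmatrix},\qquad Y=\begin{pmatrix}\chi&g^\top\\0&Y'\end{pmatrix}.
\]
Here $\chi^2\sim\chi_k^2$, while $g$ and $Y'$ are standard Gaussian, and the three are independent.
Reveal $g$. Multiply $E$ on the left by $E_t=(-g/\chi\ \ I)$ in the first case and by $E_t=(0\ \ I)$ in
the second. This preserves the property, and $k\ge n/2$ throughout.

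We claim that for every known vector $a\neq0$, conditionally on the past,
\begin{equation}\label{eq:steps}
\E\nm{E_ta}^{2}\le(1+20/n)\nm a^{2},\qquad \E\nm{E_ta}^{-2}\le(1+20/n)\nm a^{-2}.
\end{equation}
In the first case $E_ta=a_\perp-a_1g/\chi$, whose second moment is
$\nm{a_\perp}^2+a_1^2\frac{k-1}{k-2}$. Given $\chi$, Lemma~\ref{lem:inverse} bounds the inverse moment by
$(\nm{a_\perp}^2+(k-5)a_1^2/\chi^2)^{-1}$. This is concave in $\chi^2$, so its mean is at most
$\frac k{k-5}\nm a^{-2}$. In the second case $E_t$ removes a uniformly random direction. Then
$\nm{E_ta}^2/\nm a^2$ is a $\mathrm{Beta}(\frac{k-1}2,\frac12)$ variable, whose inverse has mean
$\frac{k-2}{k-3}$. This proves (\ref{eq:steps}).

Let $E'=E_{N+1}\cdots E_1$. For large $b$ we have $(1+20/n)^{N+1}\le1+40(N+1)/n\le2$. So, given the sketch
step,
\[
\E\nm{E'E_0y}^{-2}\le2\nm{E_0y}^{-2},\qquad \E\nm{E'}_F^2\le n-\tn+40(N+1).
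\]
The matrix $E'$ has $n-\tn-N-1$ rows. All its singular values are at least one, because
$E_tE_t^\top\succeq I$. Hence $\E\nm{E'}^2\le1+41(N+1)$.

After the last pass, $\hat\beta$ has no component in the unknown block, so $E=E'E_0$ satisfies
$EX\hat\beta=0$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:resid}
\nm{y-X\hat\beta}\ge\frac{\nm{Ey}}{\nm E}\ge\frac{c_2}{\sqrt N},
\end{equation}
where $c_2$ does not depend on $b$.

\emph{The optimum.}
Let $\lambda=n/(bN)^2$ and
\[
V=\min_\beta\{\nm{y-X\beta}^2+\lambda\nm\beta^2\}=\lambda\,y^\top(XX^\top+\lambda I)^{-1}y .
\]
Let $X'$ be obtained from $X$ by deleting $j=\lceil n/(bN)\rceil+1\le3n/(bN)$ rows. The mean of the
inverse Wishart distribution gives $\E\tr(X'X'^\top)^{-1}=(n-j)/(j-1)$. By rotation invariance and
eigenvalue interlacing,
\[
\E V=\frac\lambda n\E\tr(XX^\top+\lambda I)^{-1}\le\frac jn+\frac\lambda{j-1}\le\frac4{bN}.
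\]
So $V\le40/(bN)$ with probability at least $0.9$. Let $\cB$ be the centered ball of radius
$R_0=\sqrt{40bN/n}$. On this event $\cB$ contains the minimizer defining $V$, and therefore
$\nm{y-X\beta^*}^2\le40/(bN)\le c_2^2/(4N)$ for large $b$.

Finally, $\gw(X\cB)\le R_0\nm X_F\le2nR_0=:w$ with probability at least $0.9$. When all three events
hold, (\ref{eq:resid}) gives
$\nm{\hat\beta-\beta^*}_X\ge c_2/(2\sqrt N)\ge cw/(N\sqrt{\tn+N})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nonconvex}}]
We allow all $q$ products to be adaptive, and we use a truncated likelihood ratio in the manner of
\cite{SER}. Let $a$ be a large integer constant, let $b=C_2a$ for a large absolute integer $C_2$, and
let $n=bq$. Choose $\cB$ to consist of $\lceil e^{aq}\rceil$ unit vectors whose pairwise inner products
are at most $1/(8b)$ in absolute value. Independent random unit vectors in dimension $d=Cab^2q$ have
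this property with positive probability.

Under $\PP_0$, let $X$ be an $n\times d$ standard Gaussian matrix $Z$. Under $\PP_\beta$, let
$X=Z(I-\frac12\beta\beta^\top)$. The hard distribution is $\PP_\beta$ with $\beta$ uniform in $\cB$. By
chi-square tail bounds, with probability at least $0.9$, for every $\beta'\in\cB$ the number
$\nm{X\beta'}^2/n$ is within a factor $1\pm0.1$ of $1-\frac34\ip\beta{\beta'}^2$. On this event
\[
\nm{X\beta}^2\le0.3n,\qquad 0.8n\le\nm{X\beta'}^2\le1.1n\quad(\beta'\ne\beta).
\]
Then $\beta^*=\beta$ and $\gw(X\cB)\le\sqrt{2.2\,n\log|\cB|}=:w\le C\sqrt{nq}$. Any output other than
$\beta$ has gap at least $n/4$ and $X$-distance at least $\sqrt n/3$ from $\beta$. It remains to show
that $\hat\beta=\beta$ has probability at most $0.1$.

The likelihood ratio is $d\PP_\beta/d\PP_0=2^n\exp(-\frac32\nm{X\beta}^2)$. Consider a time at which the
algorithm has seen $X$ on a subspace $\mathcal U$ and $X^\top$ on a subspace $\mathcal V$. Let
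$\pi_\beta$ be the squared norm of the projection of $\beta$ onto $\mathcal U$. Under $\PP_0$, the block
of $X$ from $\mathcal U^\perp$ to $\mathcal V^\perp$ is conditionally standard Gaussian. So the
coordinates of $X\beta$ in $\mathcal V^\perp$ are conditionally independent Gaussian variables with
variance $1-\pi_\beta$. For such a variable $x$, whatever its mean,
$\E\,2e^{-3x^2/2}\le(1-\frac34\pi_\beta)^{-1/2}\le e^{\pi_\beta}$. Each of the at most $q$ coordinates in
$\mathcal V$ contributes a factor of at most $2$. The likelihood ratio of the answers seen so far is
therefore at most $2^qe^{n\pi_\beta}$, which is at most $(2e)^q$ as long as $\pi_\beta\le1/b$.

Add $\hat\beta$ to $\mathcal U$ as a final query, and let $\mathcal A_\beta$ be the event that
$\pi_\beta>1/b$ at the end. Split this event according to the first query that makes $\pi_\beta$ exceed
$1/b$. Each piece is determined by the answers preceding that query, for which $\pi_\beta\le1/b$. Hence
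\[
\PP_\beta(\hat\beta=\beta)\le\PP_\beta(\mathcal A_\beta)\le(2e)^q\,\PP_0(\mathcal A_\beta).
\]

The unit sphere of the final $\mathcal U$ has a $\frac12$-net with at most $5^{q+1}$ points. If
$\pi_\beta>1/b$, then $\ip\beta u\ge1/(2\sqrt b)$ for some point $u$ of the net. If $k$ elements of $\cB$
share the same $u$, the squared norm of their average lies between $\frac1{4b}$ and
$\frac1k+\frac1{8b}$, so $k\le8b$. Thus at most $8b\,5^{q+1}$ of the events $\mathcal A_\beta$ occur
together, and
\[
\frac1{|\cB|}\sum_{\beta\in\cB}\PP_\beta(\hat\beta=\beta)\le40\,C_2a\,(10e)^qe^{-aq}\le0.1
\]
for large $a$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stat}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stat}}]
Start with $\beta'=0$ and $\rho=R$. Suppose that $\beta'\in\cK$ and
$\nm{\beta'-\bar\beta}_X\le\rho$, with $\rho>8a$. By Assumption~\ref{as:compat}, the compact convex set
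$\cB=\{\beta\in\cK:\nm{\beta-\beta'}_\sharp\le A\rho\}$ contains $\bar\beta$, and
$\gw(X\cB)\le\sqrt K\rho$. Apply Theorem~\ref{thm:main} to its indicator function with
$w=\sqrt K\rho$, $\eps=\rho/8$, failure probability $\delta/I$, and a new block of
$\lfloor\tn/I\rfloor$ sketch rows. The ratio $w/\eps$ is the same in every round, so all blocks can be
drawn in advance.

The output $\beta''$ satisfies $f(\beta'')\le f(\bar\beta)+\eps^2$. With
$x=\nm{\beta''-\bar\beta}_X$, this gives
\[
\tfrac12x^2\le\ip{X^\top e}{\beta''-\bar\beta}+\eps^2\le ax+\eps^2 .
\]
Hence $x\le2a+\sqrt2\eps\le\rho/2$. After $I$ rounds the error is at most $8a$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sparse}}]
For $\beta\in\cK$, the $\ell^1$ norm of $\beta-\bar\beta$ off the support of $\bar\beta$ is at most its
$\ell^1$ norm on the support. So $\nm{\beta-\bar\beta}_1\le2\sqrt{\bar s}\,\nm{\beta-\bar\beta}$. Also
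$\E\nm{X^\top g}_\infty\le\sqrt{2\log(2d)}$. Thus Assumption~\ref{as:compat} holds with
$A=2\sqrt{\bar s/\kappa}$ and the stated $K$. With probability at least $1-2/d$ we have
$\nm{X^\top e}_\infty\le2\sigma\sqrt{\log d/n}$, so we may take
$a=4\sigma\sqrt{\bar s\log d/(\kappa n)}$. Theorem~\ref{thm:stat} then gives
$\nm{\hat\beta-\bar\beta}\le8a/\sqrt\kappa$.
\end{proof}

\end{document}
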